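# A Sharp Convex Order Bound for Stationary Policies in Constrained First Passage Semi-Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In a first passage problem the system is often run only once, until a machine fails or a company is ruined. The spread of the outcome then matters as well as its mean. Huang and Guo [7] maximize the expected first passage reward of a semi-Markov decision process (SMDP) under one expected cost constraint. Under weighted-norm, compactness-continuity and Slater conditions, they obtain an optimal policy that is stationary and randomizes in at most one state. Thus memory has no value for the means. It does affect the distributions. An operator who should repair a machine ten times on average may repair it exactly ten times, or may toss a coin at each breakdown. How much riskier than another optimal policy can a stationary optimal policy be?

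This paper determines the worst case. Let $\pi$ be a policy that makes a finite expected number of decisions, and let $\varphi$ be the stationary policy with the same occupation measure. Let $R$ be a nonnegative first passage total with finite mean, such as the working life of the system. We prove that if $\varphi$ randomizes in at most $L$ states, then
$$E^\varphi\,\Psi(R)\le E^\pi\,\Psi(G_LR)\qquad\text{for every convex }\Psi .$$
Here $G_L$ is independent of the process and is the size of generation $L$ of a critical branching process with geometric offspring. The bound does not involve the size of the state space, the horizon or the sojourn time laws. A state-action-dependent discount rate is allowed, provided that it is read as a killing rate.

If there are $k$ constraints and the optimal occupation measures form a set of dimension at most $d$, the bound holds for every optimal $\pi$ with $L=k+d$. The multiplier $G_{k+d}$ is best possible, even if the stationary optimal policy may be chosen freely. In the setting of [7] with a unique optimal occupation measure, the multiplier is a geometric variable with mean one. The policy of [7] then at most triples the second moment of $R$, and it keeps at least half of the expectation of every nonnegative increasing concave utility.

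Previously, Beutler and Ross [2] and Feinberg and Shwartz [5] bounded the amount of randomization needed in constrained problems. The passage to a stationary policy with the same occupation measure is classical; see Altman [1]. These results concern expectations. Laroche, Tachet des Combes and Buckman [8] observe that this passage can turn a deterministic episode length into a geometric one. Mannor and Tsitsiklis [9] show that memory can improve mean-variance performance. In probability theory, the closest results are the decoupling inequalities of de la Peña [4] for sums of nonnegative variables, and the bounds of Chen, Lovász and Pak [3] on the mixing time gained by adding memory to a Markov chain. We know of no earlier comparison of the two distributions in terms of the number of constraints.

For the proof, we observe the process only at the randomizing states. We bound the Green function of the observed chain by a one-dimensional kernel, in the spirit of symmetrization, and show that this pointwise bound yields a bound in convex order. A form of Foster's network theorem, due to Tetali [12], limits the number of generations. The extremal example uses Harris's correspondence [6] between random walks and branching processes.

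Section 2 describes the model and states the results. Section 3 collects the lemmas, and Sects. 4 and 5 contain the proofs of the theorems.

## 2 The Control Model

We use the model of [7] with $k\ge1$ constraints:
$$\{E,\ B,\ (A(i)\subset A,\ i\in E),\ Q(\cdot,\cdot\mid i,a),\ r,\ c_1,\dots,c_k,\ \alpha,\ \gamma_1,\dots,\gamma_k\}.$$
The state space $E$ is denumerable, $B\subset E$ is the target set, and the $A(i)$ are nonempty Borel subsets of a Borel space $A$. The semi-Markov kernel $Q(\mathrm dt,j\mid i,a)$ is the joint law of the positive sojourn time and the next state. The reward rate $r$, the cost rates $c_l$ and the discount rate $\alpha\ge0$ are measurable functions of $(i,a)$. The $\gamma_l$ are constants.

Let $\Pi$ be the class of randomized history-dependent policies, and $\Phi$ the class of randomized stationary policies. An initial distribution $\mu$ is fixed and omitted from the notation $P^\pi,E^\pi$. We write $T_n,J_n,A_n$ for the decision epochs, states and actions, with $T_0=0$. The continuous-time state-action process is $(Z(t),W(t))$, and $\tau_B:=\inf\{t\ge0:Z(t)\in B\}$.

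Let $\mathbf e$ be an exponential variable with mean one, independent of the process. Put
$$\tau:=\tau_B\wedge\inf\Big\{t:\int_0^t\alpha(Z(u),W(u))\,\mathrm du\ge\mathbf e\Big\},\qquad N:=\#\{n\ge0:T_n<\tau\}.$$
If $\alpha\equiv0$, then $\tau=\tau_B$. The first passage reward criterion is
$$V_r(\pi):=E^\pi\!\int_0^{\tau_B}\!e^{-\int_0^t\alpha(Z(u),W(u))\mathrm du}\,r(Z(t),W(t))\,\mathrm dt=E^\pi\!\int_0^\tau r(Z(t),W(t))\,\mathrm dt,$$
and the $V_{c_l}$ are defined in the same way.

**Assumption 2.1.** For every $\pi\in\Pi$, we have $T_n\to\infty$ almost surely, $E^\pi N<\infty$, and $V_{|r|}(\pi)+\sum_lV_{|c_l|}(\pi)<\infty$.

**Definition 2.1.** A policy is *constrained optimal* if it maximizes $V_r$ among the policies with $V_{c_l}\le\gamma_l$ for $l=1,\dots,k$.

**Definition 2.2.** The *occupation measure* of $\pi$ is
$$\eta^\pi(i,C):=E^\pi\sum_{n<N}\mathbb 1_{\{J_n=i,\,A_n\in C\}},\qquad \eta^\pi(i):=\eta^\pi(i,A).$$
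The *stationary version* of $\pi$ is the policy $\varphi(\cdot\mid i):=\eta^\pi(i,\cdot)/\eta^\pi(i)$, with a fixed admissible action used wherever $\eta^\pi(i)=0$. Its set $S$ of *randomizing states* consists of those $i$ for which $\varphi(\cdot\mid i)$ is not a Dirac measure.

The criteria are linear in the occupation measure. Indeed, $V_r(\pi)=\int r\theta\,\mathrm d\eta^\pi$, where
$$\theta(i,a):=\int_0^\infty e^{-\alpha(i,a)t}\big(1-Q(t,E\mid i,a)\big)\,\mathrm dt .$$
Let $\mathcal O$ be the set of occupation measures of constrained optimal policies, and let $\dim\mathcal O$ be the dimension of its affine hull.

**Definition 2.3.** A *first passage total* is a random variable
$$R=\sum_{n<N}H\big(J_n,A_n,(T_{n+1}\wedge\tau)-T_n\big),$$
where $H\ge0$ is measurable. We write $R^\pi$ for a variable having the law of $R$ under $P^\pi$.

Examples are $\tau$, $N$, and the integral over $[0,\tau)$ of any nonnegative reward or cost rate.

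For nonnegative integrable variables, $X\le_{\rm cx}Y$ means that $E\Psi(X)\le E\Psi(Y)$ for all convex $\Psi$. This holds if and only if $EX=EY$ and $E(X-t)^+\le E(Y-t)^+$ for all $t\ge0$ [11, Sect. 3.A]. For real $s\ge0$, let $G_s$ have the law
$$P(G_s=0)=\frac s{1+s},\qquad P(G_s=j)=\frac{s^{j-1}}{(1+s)^{j+1}}\quad(j\ge1),$$
with $G_0=1$. Then
$$EG_s=1,\qquad EG_s^2=2s+1,\qquad E(G_s-j)^+=\Big(\frac s{1+s}\Big)^j\quad(j=0,1,\dots).\tag{2.1}$$
By Lemma 3.4(a) below, $G_L$ has the law of generation $L$ of the branching process with offspring law $P(G_1=j)=2^{-j-1}$. In products such as $G_sR^\pi$, the factors are always independent.

We can now state the main results.

**Theorem 2.1.** *Suppose that Assumption 2.1 holds. Let $\varphi$ be the stationary version of $\pi\in\Pi$, and suppose that its set $S$ of randomizing states is finite. Put*
$$m(x):=\frac1{P^\varphi(J_n=x\text{ for some }n<N)},\qquad \kappa:=E^\pi\max\{m(J_n):n<N,\ J_n\in S\},$$
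*where $x\in S$ and $\max\emptyset:=0$. Then $\kappa\le|S|$, and every first passage total with $E^\pi R<\infty$ satisfies*
$$R^\varphi\le_{\rm cx}G_\kappa R^\pi\le_{\rm cx}G_{|S|}R^\pi .$$

*Proof.* See Sect. 4. □

**Corollary 2.1.** *In the setting of Theorem 2.1, let $|S|\le L$. Then:*

*(a) $E^\varphi R^p\le EG_L^p\cdot E^\pi R^p$ for every $p\ge1$. In particular, $E^\varphi R^2\le(2L+1)E^\pi R^2$.*

*(b) $E^\varphi\psi(R)\ge E^\pi\psi(R)/(L+1)$ for every nonnegative, nondecreasing and concave $\psi$.*

*(c) If $R\le b$ almost surely under $\pi$, then $E^\varphi(R-jb)^+\le\big(\frac L{L+1}\big)^jE^\pi R$ for $j=1,2,\dots$*

*Proof.* Theorem 2.1 and Lemma 3.4(b) give $R^\varphi\le_{\rm cx}G_LR^\pi$, and (a) follows. For (b), use $\psi(G_Lu)\ge\mathbb 1_{\{G_L\ge1\}}\psi(u)$. For (c), use (2.1) and $(G_Lu-jb)^+\le u(G_L-j)^+$ for $0\le u\le b$. □

**Theorem 2.2.** *Suppose that Assumption 2.1 holds and that $\dim\mathcal O\le d<\infty$. Let $\pi$ be any constrained optimal policy. Then its stationary version $\varphi$ is constrained optimal and has at most $k+d$ randomizing states. Every first passage total with $E^\pi R<\infty$ satisfies*
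$$R^\varphi\le_{\rm cx}G_{k+d}\,R^\pi .$$

**Theorem 2.3.** *Let $k\ge1$, $d\ge0$ and $L=k+d$. For each small $\varepsilon>0$ there is a finite model satisfying Assumption 2.1, with $\alpha\equiv0$, two actions, $k$ constraints and $\dim\mathcal O\le d$, and a constrained optimal policy $\pi_\varepsilon$, such that the following hold as $\varepsilon\to0$.*

*(a) Under $\pi_\varepsilon$, we have $\tau_B\le1+2L\varepsilon$ and $E^{\pi_\varepsilon}\tau_B\to1$. Under the stationary version of $\pi_\varepsilon$, $\tau_B$ converges in law to $G_L$.*

*(b) The infimum of $E^\varphi\tau_B^2$ over all constrained optimal $\varphi\in\Phi$ tends to $2L+1$.*

*(c) Let $Y\ge0$ have mean one. If for each small $\varepsilon$ some constrained optimal $\varphi\in\Phi$ satisfies $\tau_B^\varphi\le_{\rm cx}Y\tau_B^{\pi_\varepsilon}$, then $G_L\le_{\rm cx}Y$.*

*For $k=1$ these models satisfy all the assumptions of [7].*

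*Proof of Theorems 2.2 and 2.3.* See Sect. 5. □

*Remark 2.1.* Part (a) of Theorem 2.3 shows that no constant in Corollary 2.1 can be improved; for Corollary 2.1(b), take $\psi(u)=u\wedge1$. Part (b) shows that, without a restriction on $\dim\mathcal O$, no universal second moment bound exists even for one constraint.

*Remark 2.2.* Let $k=1$, and impose Assumptions 11.2.1–11.2.5 of [7], with weight function $w\ge1$ and contraction constant $\beta<1$.

(a) Inequality (11.11) of [7] gives $\sum_iw(i)\eta^\pi(i)\le(1-\beta)^{-1}\sum_{i\notin B}w(i)\mu(i)$, so Assumption 2.1 holds. Theorem 11.2.1 of [7] provides a constrained optimal $\varphi^*\in\Phi$ that randomizes in at most one state. If $\mathcal O$ is a singleton, then $\varphi^*$ agrees, at all visited states, with the stationary version of every constrained optimal $\pi$. Hence $R^{\varphi^*}\le_{\rm cx}G_1R^\pi$ for all such $\pi$ and all integrable totals $R$ at once.

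(b) If $\theta$ is finite, uniqueness is generic. Let $\mathbb X$ be the closure, in the supremum norm, of the functions $u(i,a)$, $i\notin B$, that are continuous in $a$ and vanish for all but finitely many $i$. This Banach space is separable. The optimal value for the reward rate $r+u/\theta$ is a convex Lipschitz function of $u\in\mathbb X$, and each optimal occupation measure is a subgradient. By Mazur's theorem [10, Theorem 1.20], a continuous convex function on a separable Banach space is Gâteaux differentiable on a dense $G_\delta$ set. For $u$ in this set, $\mathcal O$ is a singleton.

## 3 Technical Preliminaries

Assumption 2.1 is in force throughout this section. We first remove the discount. Add a state $\dagger$ to $B$, and replace $Q$ by
$$Q'(\mathrm dt,j\mid i,a):=e^{-\alpha(i,a)t}Q(\mathrm dt,j\mid i,a),$$
$$Q'(\mathrm dt,\dagger\mid i,a):=\alpha(i,a)e^{-\alpha(i,a)t}\big(1-Q(t,E\mid i,a)\big)\mathrm dt .$$
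Under any policy, the original trajectory on $[0,\tau)$ has the law of the new trajectory before its first passage time. We may therefore assume that $\alpha\equiv0$ and $N=\min\{n:J_n\in B\}$.

Fix $\pi$, its stationary version $\varphi$, and a first passage total $R$. For the moment $S$ may be infinite. Let $\sigma_1<\dots<\sigma_M$ be the indices $n<N$ with $J_n\in S$, and put $\sigma_0:=0$ and $\sigma_{M+1}:=N$. Introduce a root $o\notin E$, and set
$$x_0=x_{M+1}:=o,\qquad x_j:=J_{\sigma_j}\quad(1\le j\le M).$$
Let $y_j$ be the sum of the terms of $R$ with $\sigma_j\le n<\sigma_{j+1}$. The marked edges $e_j:=(x_j,y_j,x_{j+1})$, $0\le j\le M$, form a closed walk on $S\cup\{o\}$, and $R=\sum_jy_j$. Define a finite measure $q$ on marked edges by
$$\int F\,\mathrm dq=E^\pi\sum_{j=0}^MF(e_j),\qquad F\ge0.\tag{3.1}$$
Let $q(x)$ be the mass of the edges leaving $x$. Then $q(o)=1$, and $q(x)=\eta^\pi(x)>0$ for $x\in S$. The *observed chain* is the marked Markov chain that leaves $x$ along an edge drawn from $q(x,\cdot,\cdot)/q(x)$. Its transition matrix is denoted by $p(x,z)$.

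**Lemma 3.1.** *Under $\varphi$, we have $N<\infty$ almost surely, and the closed walk is distributed as the first excursion of the observed chain from $o$. Formula (3.1) also holds with $E^\varphi$ in place of $E^\pi$. In particular, $E^\varphi R=E^\pi R$ and $\eta^\varphi=\eta^\pi$.*

*Proof.* For $i\notin S$, let $f(i)$ be the action used by $\varphi$. Since $\eta^\pi(i,A\setminus\{f(i)\})=0$, the policy $\pi$ also uses $f$ outside $S$ before time $N$, almost surely. Hence the segment that produces $e_0$ has the same law under both policies.

For the same reason, let $j\ge1$ and condition on the history up to $(J_{\sigma_j},A_{\sigma_j})=(x,a)$. The next segment, which ends on reaching $S\cup B$, has a law that depends only on $(x,a)$ and is the same under both policies. Let $\Gamma(\mathrm dy,z\mid x,a)$ be the resulting law of $(y_j,x_{j+1})$. Since $N<\infty$ under $\pi$, the segment terminates almost surely for $\eta^\pi(x,\cdot)$-almost every $a$. Summing over $j$ gives
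$$q(x,\mathrm dy,z)=\int\eta^\pi(x,\mathrm da)\,\Gamma(\mathrm dy,z\mid x,a)=q(x)\int\varphi(\mathrm da\mid x)\,\Gamma(\mathrm dy,z\mid x,a).$$
So under $\varphi$ the edges follow the observed chain until it returns to $o$.

The walks in (3.1) are closed and pass through $o$. Therefore $p$ is irreducible, and $q(\cdot)$ is a finite invariant measure for it. It follows that $p$ is positive recurrent, and that an excursion from $o$ visits $x$ on average $q(x)/q(o)=q(x)$ times. This proves (3.1) for $\varphi$. Taking $F(x,y,z)=y$ gives $E^\varphi R=E^\pi R$. Taking $H$ to be the indicator of a set of state-action pairs gives $\eta^\varphi=\eta^\pi$. □

From now until the end of Sect. 4, $S$ is finite. For $x,z\in S$, let $\mathcal G(x,z)$ be the expected number of visits to $z$, including time zero, made by the observed chain started at $x$ before it reaches $o$. Put $\mathcal G(x,z):=0$ if $x=o$ or $z=o$, and define
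$$g(x,z):=\mathcal G(x,z)/q(z),\qquad m(o):=0 .$$

**Lemma 3.2.** *For all $x,z\in S\cup\{o\}$, we have $g(x,x)=m(x)$ and $g(x,z)\le m(x)\wedge m(z)$.*

*Proof.* We may assume that $x,z\in S$. An excursion from $o$ reaches $x$ with probability $1/m(x)$. Counting only the visits to $z$ made from that moment on gives $q(z)\ge\mathcal G(x,z)/m(x)$, with equality if $z=x$. Thus $g(x,z)\le m(x)=g(x,x)$. Also, $\mathcal G(x,z)\le\mathcal G(z,z)$, so $g(x,z)\le m(z)$. □

The last computation in the next proof is the Markov chain form of Foster's theorem; see [12].

**Lemma 3.3.** *We have $\kappa\le|S|$.*

*Proof.* Start the observed chain at $x$, without stopping it at $o$. Let $\Delta(x,z)$ be the expected number of visits to $o$ strictly before the first visit to $z$, both counted from time zero. The strong Markov property gives $\Delta(x,z)\le\Delta(x,x')+\Delta(x',z)$.

For $z\in S$ we have $\Delta(o,z)=m(z)$, the mean number of excursions needed to reach $z$. From $x$, the chain reaches $z$ before $o$ with probability $\mathcal G(x,z)/\mathcal G(z,z)=g(x,z)/m(z)$. Hence
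$$\Delta(x,z)=g(z,z)-g(x,z).$$
Apply the triangle inequality backwards along the closed walk. For $1\le j\le M$,
$$m(x_j)=\Delta(x_{M+1},x_j)\le\sum_{l=1}^M\Delta(x_{l+1},x_l).$$
Taking the maximum over $j$ and using (3.1), we obtain
$$\kappa\le\sum_{x\in S}q(x)\sum_zp(x,z)\Delta(z,x)=\sum_{x\in S}\Big[\mathcal G(x,x)-\sum_zp(x,z)\mathcal G(z,x)\Big]=|S|.\qquad\square$$

**Lemma 3.4.** *Let $Y\ge0$ be integrable. Let $Y_i$ and $G_t^{(i)}$ be copies of $Y$ and $G_t$, independent of one another and of $G_s$. Then:*

*(a) $\sum_{i=1}^{G_s}G_t^{(i)}$ has the law of $G_{s+t}$.*

*(b) $G_sY\le_{\rm cx}G_{s+t}Y$.*

*(c) $\sum_{i=1}^{G_s}G_t^{(i)}Y_i\le_{\rm cx}G_{s+t}Y$.*

*Proof.* The generating function $f_s(z):=Ez^{G_s}$ satisfies $1/(1-f_s(z))=s+1/(1-z)$. Hence $f_s\circ f_t=f_{s+t}$, which is (a). The sum in (a) has conditional mean $G_s$ given $G_s$, so (b) follows from Jensen's inequality.

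For constants $a_i\ge0$ with sum $a>0$ and a convex $\Psi$,
$$E\Psi\Big(\sum_ia_iY_i\Big)\le\sum_i\frac{a_i}aE\Psi(aY_i)=E\Psi(aY).$$
Conditioning on $G_s$ and the $G_t^{(i)}$, and using (a), gives (c). □

Let $\mathcal M$ be the set of finite measures on $[0,\infty)$ with finite first moment. We identify measures that differ only by an atom at zero. Write $\nu\preceq\nu'$ if
$$\int(y-t)^+\nu(\mathrm dy)\le\int(y-t)^+\nu'(\mathrm dy)\qquad\text{for all }t\ge0 .$$
For a Borel function $F$ on $[0,\infty)$ of at most linear growth, put
$$D_\nu F(a):=\int[F(a+y)-F(a)]\,\nu(\mathrm dy).$$

For $\delta>0$, let $C_\delta\nu$ be $1/\delta$ times the law of a compound Poisson process with jump measure $\nu$, evaluated at an independent exponential time with mean $\delta$. Suppose that $\nu=\lambda\cdot\mathrm{law}(Y)$ with $\lambda>0$, and put $s=\delta\lambda$. The number of jumps then equals $j$ with probability $s^j/(1+s)^{j+1}$. For $j\ge1$ this is $sP(G_s=j)$. Consequently, in $\mathcal M$,
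$$C_\delta\nu=\lambda\cdot\mathrm{law}\big(Y_1+\dots+Y_{G_{\delta\lambda}}\big).\tag{3.2}$$

**Lemma 3.5.** *Let $\nu,\nu'\in\mathcal M$ and $\delta>0$.*

*(a) If $\nu\preceq\nu'$, then $C_\delta\nu\preceq C_\delta\nu'$.*

*(b) If $F$ and $U$ are Borel functions of at most linear growth and $F\le D_\nu(U+\delta F)$, then $F\le D_{C_\delta\nu}U$.*

*Proof.* (a) Add atoms at zero so that both measures have the same mass $\lambda>0$. In (3.2), replace the summands one at a time. Each replacement respects $\preceq$, because $y\mapsto(a+y-t)^+$ differs by a constant from $y\mapsto(y-(t-a)^+)^+$ on $[0,\infty)$.

(b) With $Y$ and $s$ as above, define the positive operators
$$\mathsf PF(a):=EF(a+Y),\qquad \mathsf T:=\sum_{j\ge0}\frac{s^j}{(1+s)^{j+1}}\mathsf P^j .$$
Then $I-\delta D_\nu=(1+s)I-s\mathsf P$ and $\delta D_{C_\delta\nu}=\mathsf T-I$. On functions of at most linear growth, the series for $\mathsf T(I-\delta D_\nu)$ converges absolutely and telescopes to $I$. Applying $\mathsf T$ to $(I-\delta D_\nu)F\le D_\nu U$ gives
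$$F\le\mathsf TD_\nu U=\delta^{-1}(\mathsf T-I)U=D_{C_\delta\nu}U.\qquad\square$$

## 4 Proof of Theorem 2.1

By Lemmas 3.3 and 3.4(b), only $R^\varphi\le_{\rm cx}G_\kappa R^\pi$ remains to be proved. The means agree by Lemma 3.1. We therefore fix $t\ge0$, put $\Psi(a):=(a-t)^+$, and show that $E^\varphi\Psi(R)\le E\Psi(G_\kappa R^\pi)$.

*Step 1: An equation for the observed chain.* Let $R_z$ be the sum of the marks collected by the observed chain from $z$ until it reaches $o$, with $R_o:=0$. It is integrable, because $E^\varphi R<\infty$ and each $z\in S$ is visited with positive probability. For $a\ge0$ and an edge $e=(x,y,z)$, put
$$v(a,z):=E\Psi(a+R_z),\qquad h(a,e):=v(a+y,z)-v(a,z).$$
The function $v(\cdot,z)$ is convex, nondecreasing and 1-Lipschitz. Hence $0\le h(a,e)\le y$, and $h(a,e)$ is nondecreasing in $a$.

For any finite sequence of marks,
$$\Psi\Big(a+\sum_jy_j\Big)-\Psi(a)=\sum_j\Big[\Psi\Big(a+y_j+\sum_{i>j}y_i\Big)-\Psi\Big(a+\sum_{i>j}y_i\Big)\Big].$$
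For the observed chain, the $j$th term has conditional mean $h(a,e_j)$ given the edges up to $e_j$. Applying this to the excursion from $o$, with $a=0$, and using Lemma 3.1 gives
$$E^\varphi\Psi(R)=\int h(0,e)\,q(\mathrm de).\tag{4.1}$$
Applying it to the chain started at $z$ gives
$$v(a,z)=\Psi(a)+\int g(z,x')\,h(a,e')\,q(\mathrm de'),$$
where $x'$ is the initial point of $e'$. This also holds for $z=o$. Therefore, for $e=(x,y,z)$,
$$h(a,e)=\Psi(a+y)-\Psi(a)+\int g(z,x')\big[h(a+y,e')-h(a,e')\big]q(\mathrm de').\tag{4.2}$$
The bracket is nonnegative, so a pointwise upper bound on $g$ may be inserted in (4.2).

*Step 2: Grouping the trajectories of $\pi$.* We now work under $P^\pi$. Put $m^*:=\max_jm(x_j)$, so that $\kappa=E^\pi m^*$. Let $0=m_0<m_1<\dots<m_n$ be the values of $m$ on $S\cup\{o\}$, and put $\delta_l:=m_l-m_{l-1}$. For $0\le l\le n$, define $\Omega_l:=\{m^*\ge m_l\}$ and
$$F_l(a):=E^\pi\Big[\mathbb 1_{\Omega_l}\sum_jh(a,e_j)\Big],\qquad U_l:=\Psi+\sum_{i=1}^l\delta_iF_i,$$
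$$\rho_l(\cdot):=E^\pi\Big[\mathbb 1_{\{m^*=m_l\}}\sum_j\mathbb 1_{\{y_j\in\,\cdot\}}\Big].$$
Also put $F_{n+1}:=0$. Note that $P^\pi(\Omega_l)>0$, $0\le F_l\le E^\pi R$ and $\rho_l\in\mathcal M$.

Let $e=(x,y,z)$ be an edge with $m(z)\le m_l$. By Lemma 3.2, on every trajectory,
$$g(z,x_j)\le m_l\wedge m^*=\sum_{i=1}^l\delta_i\mathbb 1_{\Omega_i}.$$
Expressing the integral in (4.2) by (3.1), we obtain
$$h(a,e)\le U_l(a+y)-U_l(a).$$
This applies to every edge of a trajectory with $m^*=m_l$. Summing over those edges and taking expectations yields
$$F_l\le F_{l+1}+D_{\rho_l}U_l,\qquad0\le l\le n.\tag{4.3}$$

For every $u\ge0$ and $s\ge0$, superadditivity and Jensen's inequality give
$$\sum_j(y_j-u)^+\le(R-u)^+\le E\big[(G_sR-u)^+\mid R\big],$$
where $G_s$ is independent of the trajectory. Hence
$$\rho_l\preceq P^\pi(m^*=m_l,\ G_sR\in\cdot)\qquad\text{for every }s\ge0.\tag{4.4}$$

*Step 3: Backward induction.* Define
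$$\nu_n:=\rho_n,\qquad \nu_{l-1}:=\rho_{l-1}+C_{\delta_l}\nu_l,\qquad \kappa_l:=\sum_{i>l}\delta_iP^\pi(\Omega_i).$$
We claim that, for $0\le l\le n$,
$$F_l\le D_{\nu_l}U_l\qquad\text{and}\qquad\nu_l\preceq P^\pi(\Omega_l,\ G_{\kappa_l}R\in\cdot).\tag{4.5}$$
For $l=n$ these statements are (4.3) and (4.4). Suppose that they hold for some $l\ge1$.

Since $U_l=U_{l-1}+\delta_lF_l$, Lemma 3.5(b) gives $F_l\le D_{C_{\delta_l}\nu_l}U_{l-1}$. Together with (4.3) at level $l-1$, this proves the first statement for $l-1$.

For the second statement, put $s:=\delta_lP^\pi(\Omega_l)$, so that $s+\kappa_l=\kappa_{l-1}$. Let $Y_1,Y_2,\dots$ be independent, with the law of $R$ under $P^\pi(\cdot\mid\Omega_l)$. By Lemma 3.5(a), formula (3.2) and Lemma 3.4(c),
$$C_{\delta_l}\nu_l\ \preceq\ P^\pi(\Omega_l)\cdot\mathrm{law}\Big(\sum_{i=1}^{G_s}G^{(i)}_{\kappa_l}Y_i\Big)\ \preceq\ P^\pi(\Omega_l,\ G_{\kappa_{l-1}}R\in\cdot).$$
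Adding (4.4) at level $l-1$, with parameter $\kappa_{l-1}$, completes the induction.

Finally, $U_0=\Psi$, $P^\pi(\Omega_0)=1$ and $\kappa_0=E^\pi m^*=\kappa$. By (4.1), (3.1) and (4.5),
$$E^\varphi\Psi(R)=F_0(0)\le\int\Psi\,\mathrm d\nu_0\le E\Psi(G_\kappa R^\pi).\qquad\square$$

## 5 Proofs of Theorems 2.2 and 2.3

*Proof of Theorem 2.2.* Since $\eta^\varphi=\eta^\pi$, the policy $\varphi$ is constrained optimal. By Theorem 2.1 and Lemma 3.4(b), it suffices to show that $|S|\le k+d$. We use a version of the usual dimension count; compare [1, 5].

Let $i_1,\dots,i_n$ be distinct states of $S$. Choose Borel sets $C_j$ with $0<\varphi(C_j\mid i_j)<1$, and put
$$b_j(a):=\mathbb 1_{C_j}(a)-\varphi(C_j\mid i_j).$$
Let $\xi_j$ be the value of $b_j$ at the action chosen on the first visit to $i_j$ before $N$, with $\xi_j:=0$ if there is no such visit. Under $\varphi$, each $\xi_j$ has conditional mean zero given the history before that action. So the $\xi_j$ are centered and orthogonal. Moreover, $E^\varphi\xi_j^2>0$.

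For $t\in\mathbb R^n$ with $\sum_j|t_j|<1$, let $\pi^t$ follow $\varphi$, except that on the first visit to $i_j$ before $N$ it draws the action from
$$\big(1+t_jb_j(a)/D\big)\,\varphi(\mathrm da\mid i_j).$$
Here $D:=1+\sum_lt_l\xi_l$, the sum being over the states $i_l$ visited earlier. Since $D>|t_j|$, this is a probability measure. The likelihood ratios telescope, so $P^{\pi^t}$ has the bounded density $1+\sum_jt_j\xi_j$ with respect to $P^\varphi$. Hence $t\mapsto\eta^{\pi^t}$ is affine.

This map is also injective. Indeed, the visits to $i_j$ after the first contribute mean zero to the following integral, so
$$\int b_j(a)\,\eta^{\pi^t}(i_j,\mathrm da)=E^{\pi^t}\xi_j=t_jE^\varphi\xi_j^2 .$$

The vectors $t$ that leave all $k$ costs unchanged form a neighborhood of zero in a subspace of dimension at least $n-k$. On this set the affine function $V_r(\pi^t)$ is maximal at zero, and so it is constant. Thus $\dim\mathcal O\ge n-k$, which gives $n\le k+d$. □

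*Proof of Theorem 2.3.* Let $E=\{0,1,\dots,L\}$, where $B=\{0\}$ is absorbing, and let the initial state be $1$. In each state $i\ge1$ there are two actions:

- *down* leads to $i-1$;
- *up* leads to $(i+1)\wedge L$ with probability $1-\varepsilon$, and to $i-1$ with probability $\varepsilon$.

A transition $L\to L$ takes time $1$, and every other transition takes time $\varepsilon$.

Each step moves down with probability at least $\varepsilon$. Hence the maximal expected number $w(i)$ of steps from $i\ge1$ to $0$ is finite, and Assumption 2.1 holds. With $\beta:=1-1/\max_iw(i)$,
$$\sum_{j\ge1}Q(\infty,j\mid i,a)\,w(j)\le w(i)-1\le\beta w(i),$$
which is the contraction condition of [7].

For any policy and $1\le i\le L$, let $u_i$ be the expected number of transitions $i\to(i+1)\wedge L$. Put $u_0:=1$. The expected number of transitions $i\to i-1$ is then $u_{i-1}$. Therefore
$$\eta(i,\textit{up})=\frac{u_i}{1-\varepsilon},\qquad\eta(i,\textit{down})=u_{i-1}-\frac{\varepsilon u_i}{1-\varepsilon}.\tag{5.1}$$
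Choose the rates so that
$$V_{c_l}=u_l\quad(1\le l<k),\qquad V_{c_k}=(4L+1)u_L-2\sum_{i=1}^{L-1}u_i,\qquad r=c_1+\dots+c_k .$$
This is possible because $0<\theta<\infty$.

Let $\pi_\varepsilon$ use *up* until the first transition that does not increase the state, and *down* afterwards. It has $u_i=(1-\varepsilon)^i$. Put $\gamma_l:=V_{c_l}(\pi_\varepsilon)$, so that $\gamma_k\to2L+3$.

A policy is constrained optimal exactly when all $k$ constraints hold with equality. These are $k$ independent linear equations in $(u_1,\dots,u_L)$, so (5.1) gives $\dim\mathcal O\le L-k=d$. For small $\varepsilon$ all $\gamma_l$ are positive, and always using *down* satisfies Slater's condition. The other assumptions of [7] are automatic in this finite model.

Now let $\varphi\in\Phi$ be any constrained optimal policy, and let $\Lambda\le\tau_B$ count the transitions $L\to L$. Since $\gamma_k>0$, we have $u_L>0$, and hence all $u_i>0$. Put
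$$x:=u_L,\qquad\Sigma:=\sum_{i=0}^{L-1}u_i,\qquad m:=\sum_{i=0}^{L-1}\frac1{u_i}.$$
Then
$$(4L+1)x-2\Sigma=\gamma_k-2,\qquad E^\varphi\tau_B=x+\varepsilon(2\Sigma-1).\tag{5.2}$$

From a state $1\le i<L$, the chain moves up with probability $u_i/(u_{i-1}+u_i)$. By the gambler's ruin formula, it reaches $L$ with probability $1/m$. Given this event, the Markov property shows that $\Lambda$ is geometric on $\{0,1,\dots\}$, and its mean is $xm$. Consequently,
$$P^\varphi(\Lambda=j)=x\,P(G_{xm}=j),\qquad j\ge1.\tag{5.3}$$

(a) Under $\pi_\varepsilon$ there is at most one transition $L\to L$, which occurs with probability $(1-\varepsilon)^L$. There are fewer than $2L$ other transitions. This proves the first assertion. For the stationary version of $\pi_\varepsilon$, we have $x\to1$, $m\to L$ and $E^\varphi(\tau_B-\Lambda)\to0$. The second assertion now follows from (5.3).

(b) By (5.3), (2.1), the inequality $x^2/u\ge2x-u$, and (5.2),
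$$E^\varphi\tau_B^2\ge E^\varphi\Lambda^2=x+2\sum_{i=0}^{L-1}\frac{x^2}{u_i}\ge(4L+1)x-2\Sigma=\gamma_k-2 .$$
The right side tends to $2L+1$. By Theorem 2.2, the stationary version of $\pi_\varepsilon$ has second moment at most $(2L+1)(1+2L\varepsilon)^2$.

(c) For the policies in the hypothesis, $E^\varphi\tau_B=E^{\pi_\varepsilon}\tau_B\to1$. By (5.2), $x$ and $\Sigma$ are bounded, and therefore $x\to1$ and $\Sigma\to L$. The Cauchy–Schwarz inequality gives $m\ge L^2/\Sigma$, so $\liminf xm\ge L$. Fix $0\le s<L$ and $t\ge0$. For small $\varepsilon$, Lemma 3.4(b) and (5.3) yield
$$x\,E(G_s-t)^+\le E^\varphi(\Lambda-t)^+\le E\big((1+2L\varepsilon)Y-t\big)^+ .$$
Letting $\varepsilon\to0$ and then $s\uparrow L$ gives $E(G_L-t)^+\le E(Y-t)^+$. Both variables have mean one, so $G_L\le_{\rm cx}Y$. □

*Remark 5.1.* Two natural extensions of Theorem 2.1 are false.

(a) *Killing cannot be replaced by pathwise discounting.* Start in state $0$ or $1$ with equal probabilities, and let all sojourn times equal one. State $0$ has zero reward, has discount factor $\varepsilon$, and leads to $1$. State $1$ is undiscounted and has two actions leading to $B$, with reward rates $1/\varepsilon$ and $0$.

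Let $\pi$ use the first action exactly when the process started at $0$. Its pathwise discounted reward is at most $1$. Under the stationary version, which has one randomizing state, that reward equals $1/\varepsilon$ with probability $\varepsilon/(2+2\varepsilon)$. These laws are not uniformly integrable as $\varepsilon\to0$, so no fixed multiplier exists.

(b) *The number $|S|$ cannot be replaced by any function of the largest number of states met on one trajectory of $\pi$.* In state $j\le n$, allow either an exit to $B$ with no reward, or an advance to $j+1$ with reward $b_j:=1/(j\log(j+1))$. State $n+1$ allows only the exit. Let $\mu(j)=(j!)^2\mu(1)$ for $1\le j\le n$, and let $\pi$ advance once and then exit. Each trajectory of $\pi$ meets two states outside $B$.

For $2\le j\le n$, the stationary version advances from $j$ with probability $1/(1+j^{-2})$. Hence, for all $s,t>0$,
$$\frac{E^\varphi(R-t)^+}{\mu(1)}\ge\frac1e\Big(\sum_{j\le n}b_j-t\Big),\qquad\frac{E(G_sR^\pi-t)^+}{\mu(1)}\le\sum_{j\ge1}(j!)^2b_j\Big(\frac s{1+s}\Big)^{\lfloor t/b_j\rfloor}.$$
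Since $(j!)^2\le e^{2/b_j}$, the last series converges once $t$ is large enough in terms of $s$. On the other hand, $\sum_jb_j=\infty$. So for every $s$, the relation $R^\varphi\le_{\rm cx}G_sR^\pi$ fails when $n$ is large.
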